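\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HeM}{\hat{H}_{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Efit}{\mathcal{E}_{\mathtt{fit},\alpha}(M)}
\newcommand{\Eappr}{\mathcal{E}_{\mathtt{appr},\alpha}(n)}
\newcommand{\Etime}{\mathcal{E}_{\mathtt{time},\alpha}(\Delta t)}

\begin{document}

\title[Error bounds for learning fractional SDEs]{A short proof of the error
bounds for learning fractional stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

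\begin{abstract}
Dehshiri, Martinez and Viitasaari bounded the errors caused by time
discretisation, estimation of the Hurst index, and approximation of the
coefficients in a fractional stochastic differential equation. We derive all
three bounds from one elementary inequality: the distance from a trial path to
the solution, or to its Euler approximation, is controlled by the residual of
the trial path. The constant involves no norm of the solution, so a priori
bounds are a consequence of the inequality and need no separate argument. The
proof uses neither fractional calculus nor Gaussian moment estimates, and it
gives exponent $1$ in place of $1/2$ for the fitting error.
\end{abstract}

\maketitle

\section{Introduction}

Random systems with long memory are often modelled by an equation
\[
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB^H_t,
\]
in which $B^H$ is a fractional Brownian motion with Hurst index $H>\frac12$
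\cite{MvN}. A model learned from data differs from this equation in three ways.
The index is estimated, the coefficients are replaced by approximations such as
neural networks, and the equation is solved on a time grid. Dehshiri, Martinez
and Viitasaari \cite[Theorem 2.2]{DMV} gave a pathwise bound for each of these
effects. Their bound for the coefficients involves only integral Sobolev norms,
which makes it suitable for neural approximation.

The proof in \cite{DMV} uses a different method for each error. The time error
is quoted from Mishura and Shevchenko \cite{MS}. The fitting error combines a
quoted stability theorem with a covariance computation and a H\"older criterion
for Gaussian processes. The coefficient error combines Riesz potentials with
the fractional calculus estimates and a priori bounds of Nualart and
R\u{a}\c{s}canu \cite{NR}.

\medskip
\noindent{\bf Contributions and related works.}
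We prove the whole theorem from one inequality, Lemma \ref{lem:stability}. If
$\Phi$ is the Picard map of the equation or of its Euler scheme, and $x=\Phi x$,
then every path $y$ with the same starting point satisfies
\begin{equation}\label{eq:idea}
[x-y]_\gamma\le C\,[\Phi y-y]_\gamma
\end{equation}
in a H\"older seminorm. The constant depends on the size of $y$ but not on that
of $x$, although $b$ and $\nabla\sigma$ are only locally Lipschitz. This is what
shortens the proof. Taking $y$ constant gives the a priori bounds for solutions
and Euler schemes together. Taking $y$ to be the solution of the preceding model
gives each of the three error bounds, and in each case only integrals along one
known path have to be estimated. Beyond basic analysis, we use the existence of
the Young integral, Morrey's inequality on a cube, and the H\"older continuity
and growth of ordinary Brownian paths.

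The individual devices are known. Lemma \ref{lem:young} rests on Young's removal
of partition points \cite{Young}. Elementary treatments of stability and of the
Euler scheme for Young equations are due to Davie \cite{Davie} and Lejay
\cite{Lejay}. Closest to our approach are Galeati
\cite[Corollary 3.16]{Galeati} and Brault and Lejay \cite{BL}, who deduce
convergence of schemes from stability. Exponential weights are used in
\cite{NR,DMV}, and the localised weighted norm below is borrowed from
\cite{CGZ}. Inequality \eqref{eq:fourpoint} is a one-sided form of the familiar
four-point inequality, cf.\ \cite[Lemma 7.1]{NR}. The idea of evaluating the
coefficient error along the solution and applying a Sobolev embedding comes from
\cite{DMV}.

Smoothness of the noise in $H$ is due to Koch and Neuenkirch \cite{KN}. See
\cite{HR} for related estimates and \cite[Section 3.4]{KNP} for
differentiability in $H$ of solutions with $C_b^3$ coefficients. A linear
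fitting rate is therefore to be expected from that literature. We prove the
estimate we need directly, by rescaling the integrated-by-parts form of the
Mandelbrot--Van Ness formula, which is also used in \cite[Section 4]{BDR}.

Section \ref{sec:main} states the assumptions and the theorem. Appendix
\ref{sec:proof} contains the proof: auxiliary estimates in \ref{sec:aux}, then
the time, fitting and coefficient errors in \ref{sec:time}, \ref{sec:fit} and
\ref{sec:appr}.

\section{Main results}\label{sec:main}

As in \cite{DMV}, all fractional Brownian motions are built from one two-sided
Brownian motion $W$ in $\R^m$ by the Mandelbrot--Van Ness formula. For
$h\in(\frac12,1)$,
\begin{equation}\label{eq:MvN}
\begin{aligned}
B^h_t&=c_h\int_\R\big((t-r)_+^{h-1/2}-(-r)_+^{h-1/2}\big)\,dW_r\\
&=c_h(h-\tfrac12)\int_\R\big((t-r)_+^{h-3/2}-(-r)_+^{h-3/2}\big)W_r\,dr .
\end{aligned}
\end{equation}
Here $c_h=\sqrt{\Gamma(2h+1)\sin(\pi h)}/\Gamma(h+\frac12)$, and $r_+^a=0$ for
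$r\le0$. We take the second line as the definition. It is the version that is
jointly continuous in $(h,t)$, see Section \ref{sec:aux}, so a random index may
be substituted for $h$.

Fix $T>0$ and $x_0\in\R^d$. Let $X^h$ be the pathwise solution of
\[
X^h_t=x_0+\int_0^t b(r,X^h_r)\,dr+\int_0^t\sigma(r,X^h_r)\,dB^h_r,
\qquad t\in[0,T],
\]
and let $X^{n,h}$ solve the same equation with coefficients $b_n,\sigma_n$. With
$\eta(r)=\Delta t\lfloor r/\Delta t\rfloor$, the Euler approximation
$Y=X^{n,h,\Delta t}$ is given by
\[
Y_t=x_0+\int_0^t b_n(\eta(r),Y_{\eta(r)})\,dr
+\int_0^t\sigma_n(\eta(r),Y_{\eta(r)})\,dB^h_r .
\]
If $\HeM$ is an estimator of the true index $H$, the total error
$\|X^H-X^{n,\HeM,\Delta t}\|_{\alpha,\infty}$ is at most the sum of
\begin{gather*}
\Efit=\|X^H-X^{\HeM}\|_{\alpha,\infty},\qquad
\Eappr=\|X^{\HeM}-X^{n,\HeM}\|_{\alpha,\infty},\\
\Etime=\|X^{n,\HeM}-X^{n,\HeM,\Delta t}\|_{\alpha,\infty},
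\end{gather*}
where
\[
\|f\|_{\alpha,\infty}=\sup_{0\le t\le T}
\Big(|f_t|+\int_0^t\frac{|f_t-f_u|}{(t-u)^{1+\alpha}}\,du\Big).
\]

\subsection{Notation and assumptions}

We write $[f]_{\gamma;I}$ for the $\gamma$-H\"older seminorm on an interval $I$,
and omit $I$ when it is $[0,T]$. Directly from the definitions,
\begin{equation}\label{eq:embedding}
\|f\|_{\alpha,\infty}\le
\Big(T^\gamma+\frac{T^{\gamma-\alpha}}{\gamma-\alpha}\Big)[f]_\gamma
\qquad\text{if }f_0=0\text{ and }\gamma>\alpha .
\end{equation}
Given a compact set $\cK\subset\R^d$, the norm of $L^\rho(0,T;L^q(\cK))$ is
denoted by $\|\cdot\|_{(\rho,q)}$. The symbol $\nabla$ is the spatial gradient.
The drifts take values in $\R^d$ and the diffusion coefficients in
$\R^{d\times m}$. We use the following conditions, all of which are contained in
\cite[Section 2.1]{DMV}. As in \cite{NR}, the regularity constants in one
variable are uniform in the other.

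\begin{itemize}
\item[\bf(H1)] Both $H$ and $\HeM$ belong to $(\frac12,1)$.
\item[\bf(H2)] For some $L$, the map $\sigma$ is $L$-Lipschitz on
$[0,T]\times\R^d$, and $|b(t,x)|+|\sigma(t,x)|\le L(1+|x|)$.
\item[\bf(H3)] The map $\sigma$ is differentiable in $x$. There are
$\theta\in(0,1]$ and constants $L_R$, $R>0$, such that for $|x|,|x'|\le R$,
\begin{align*}
|\nabla\sigma(t,x)-\nabla\sigma(t',x')|&\le L_R\big(|t-t'|+|x-x'|\big),\\
|b(t,x)-b(t',x')|&\le L_R\big(|t-t'|^\theta+|x-x'|\big).
\end{align*}
\item[\bf(H4)] All pairs $(b_n,\sigma_n)$ satisfy (H2) and (H3) with these same
constants.
\end{itemize}

\subsection{Formulation of the main results}

Put $\tilde b=b-b_n$, $\tilde\sigma=\sigma-\sigma_n$, and
\begin{align*}
S_n={}&\|\partial_t\nabla\tilde\sigma\|_{(q_2,q)}
+\|\nabla\tilde\sigma\|_{(q_2,q)}
+\|\partial_t\tilde\sigma\|_{(q_2,q)}+\|\tilde\sigma\|_{(q_2,q)}\\
&+\|\nabla\tilde b\|_{(\rho,q)}+\|\tilde b\|_{(\rho,q)} .
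\end{align*}

\begin{theorem}\label{thm:main}
Assume \textup{(H1)--(H4)}. Let $\epsilon_0>0$, $s,s_2,\tilde\delta\in(0,1)$,
and
\[
0<\alpha<\min(\tfrac12,s\tilde\delta,s_2),\qquad q>\frac d{1-s},\qquad
q_2>\frac1{1-s_2},\qquad\rho>\frac1{1-\alpha}.
\]
Let $J=[\underline H,\overline H]\subset(\frac12,1)$ contain $H$. There are
finite random variables $N$ and $C_\omega$ such that, almost surely, the
following holds for all $n$, all $\Delta t\in(0,1]$, and all $M$ with
$\HeM\in J$. The paths $X^H$, $X^{\HeM}$, $X^{n,\HeM}$ and
$X^{n,\HeM,\Delta t}$ stay in $[-N,N]^d$, and
\begin{align}
\Etime&\le C_\omega\big(\Delta t^{2\HeM-1-\epsilon_0}+\Delta t^\theta\big),
\label{eq:time}\\
\Efit&\le C_\omega|\HeM-H|.\label{eq:fit}
\end{align}
If $\HeM>\max(1-\alpha,\tilde\delta)$, then for every compact
$\cK\supseteq[-N,N]^d$ we also have
\begin{equation}\label{eq:appr}
\Eappr\le C_\omega S_n .
\end{equation}

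Finally, let $\HeM$ be any estimator satisfying \textup{(H1)} and
$\theta\ge2\HeM-1$. For each $p>0$ there are a number $\Delta_0>0$ and an event
$\Omega_0$ with $\P(\Omega_0)>1-p$ on which
\begin{equation}\label{eq:time-prob}
\Etime\le\Delta t^{2\HeM-1-\epsilon_0}
\qquad\text{for all $n$ and all }\Delta t\le\Delta_0 .
\end{equation}
\end{theorem}

This contains \cite[Theorem 2.2]{DMV}, because $|\HeM-H|\le|\HeM-H|^{1/2}$. The
conditions $q\ge\rho$ and $\alpha>1-H$ imposed there are not needed. The
interval $J$ only records how uniform the constants are in $M$. It does not
restrict the estimator, since countably many such intervals exhaust
$(\frac12,1)$. The proof is pathwise, so $\HeM$, $b_n$ and $\sigma_n$ may depend
on the noise in any way.

\begin{remark}
The time regularity assumed in \cite{DMV} is $\theta>2H-1$, and
\cite[Proposition A.1]{DMV} imposes it at the estimated index. This is how it
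must be read, because the term $\Delta t^\theta$ in \eqref{eq:time} cannot be
removed in general. Take $T=d=1$, $\theta<1$, $\sigma_n=0$, and the
$\theta$-H\"older drift $b_n(t,x)=\sum_{k\ge0}2^{-k\theta}\cos(2^{k+1}\pi t)$.
For $\Delta t=2^{-j}$, the Euler error at time $1$ is
$\sum_{k\ge j}2^{-k\theta}\ge\Delta t^\theta$.
\end{remark}

\begin{remark}
In \cite{DMV}, $\cK$ is a large compact set containing the paths. We make this
precise with a cube, as in \cite[Section 3]{DMV}. Some such requirement is
necessary, since $S_n$ vanishes when $\cK$ has measure zero.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first prove three lemmas, on integrals, on the equation, and on the noise.
The theorem then follows from \eqref{eq:paths} and Propositions \ref{prop:time},
\ref{prop:fit} and \ref{prop:appr}, each of which is one choice of $y$ in
\eqref{eq:idea}.

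\subsection{Auxiliary estimates}\label{sec:aux}

Let $0<\gamma\le\beta<1$ with $\beta+\gamma>1$, so that $\beta>\frac12$, and let
$g:[0,T]\to\R^m$ be $\beta$-H\"older. The symbol $\lesssim$ denotes inequality
up to a constant. This constant may depend on $T,d,m,x_0$, the constants in
(H2)--(H3), a positive lower bound for $\beta+\gamma-1$, and any further
quantities that we name. Note that $[f]_\gamma\lesssim[f]_\beta$.

For $\Delta\in(0,1]$ put $\eta(r)=\Delta\lfloor r/\Delta\rfloor$, and for
$\Delta=0$ put $\eta(r)=r$. Let $f$ be $\gamma$-H\"older. If $\Delta>0$, then
$\int f_{\eta(r)}\,dg_r$ is a finite sum. If $\Delta=0$, it is the limit of
Riemann sums, which exists because $\beta+\gamma>1$ \cite{Young}.

\begin{lemma}\label{lem:young}
For $\Delta\in[0,1]$ and $0\le u<t\le T$,
\begin{align}
\Big|\int_u^t f_{\eta(r)}\,dg_r\Big|&\lesssim[g]_\beta(t-u)^\beta
\Big(\sup_{[0,t]}|f|+(t-u)^\gamma[f]_{\gamma;[u,t]}\Big),\label{eq:young}\\
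\Big|\int_u^t(f_{\eta(r)}-f_r)\,dg_r\Big|&\lesssim
[g]_\beta(t-u)^\beta[f]_\gamma\,\Delta^{\beta+\gamma-1}.\label{eq:riemann}
\end{align}
\end{lemma}

\begin{proof}
A partition $(t_i)$ of $[u,t]$ with $k\ge1$ interior points has one with
$t_{i+1}-t_{i-1}\le2(t-u)/k$. Removing it changes the left Riemann sum by
$(f_{t_i}-f_{t_{i-1}})(g_{t_{i+1}}-g_{t_i})$. We remove all interior points in
this way. Since $\sum_k k^{-\beta-\gamma}<\infty$, we obtain
\begin{equation}\label{eq:sums}
\Big|\sum_i f_{t_i}(g_{t_{i+1}}-g_{t_i})-f_u(g_t-g_u)\Big|
\lesssim[f]_{\gamma;[u,t]}[g]_\beta(t-u)^{\beta+\gamma}.
\end{equation}
In the limit, the same holds with $\int_u^t f\,dg$ in place of the sum. This
settles the case $\Delta=0$.

For $\Delta>0$, partition $[u,t]$ by the grid points. The integral in
\eqref{eq:young} is the left Riemann sum plus
$(f_{\eta(u)}-f_u)(g_{t_1}-g_u)$, so \eqref{eq:young} follows from
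\eqref{eq:sums}. The partition has $k\lesssim1/\Delta$ intervals, of lengths
$\ell_i\le\Delta$. On each of them, use \eqref{eq:sums} for the integral,
together with $|f_{\eta(t_i)}-f_{t_i}|\le[f]_\gamma\Delta^\gamma$. This bounds
the left side of \eqref{eq:riemann} by a constant times
$[f]_\gamma[g]_\beta\Delta^\gamma\sum_i\ell_i^\beta$. By concavity,
$\sum_i\ell_i^\beta\le k^{1-\beta}(t-u)^\beta$, which gives \eqref{eq:riemann}.
\end{proof}

Let $\cC^\gamma$ be the set of $\gamma$-H\"older paths in $\R^d$ starting at
$x_0$. The Picard map of $(b,\sigma,g)$ with step $\Delta$ is
\[
(\Phi_\Delta y)_t=x_0+\int_0^t b(\eta(r),y_{\eta(r)})\,dr
+\int_0^t\sigma(\eta(r),y_{\eta(r)})\,dg_r .
\]
By \eqref{eq:young}, it maps $\cC^\gamma$ into $\cC^\beta$. The fixed points of
$\Phi_0$ are the solutions of the equation. For $\Delta>0$ the fixed point is
the Euler path, which lies in $\cC^\beta$ because it is affine in $(t,g_t)$ on
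each grid interval.

\begin{lemma}\label{lem:stability}
Assume \textup{(H2)--(H3)}. Let $\Delta\in[0,1]$ and $x,y\in\cC^\gamma$, with
$x=\Phi_\Delta x$. Then
\[
[x-y]_\gamma\lesssim[\Phi_\Delta y-y]_\gamma .
\]
The constant depends on upper bounds for $[y]_\gamma$ and $[g]_\beta$, but not
on $x$ or $\Delta$.
\end{lemma}

\begin{proof}
Put $z=x-y$, $a_r=b(r,x_r)-b(r,y_r)$ and $f_r=\sigma(r,x_r)-\sigma(r,y_r)$. We
claim that, with constants independent of $x$,
\begin{equation}\label{eq:fourpoint}
|a_r|+|f_r|\lesssim|z_r|,\qquad
|f_r-f_{r'}|\lesssim|z_r-z_{r'}|+|z_r|\,|r-r'|^\gamma .
\end{equation}
Let $R=1+\sup|y|$. If $|z_r|\le1$, then $|a_r|\le L_R|z_r|$. Otherwise, linear
growth gives $|a_r|\le L(2R+|z_r|)\lesssim|z_r|$. Next, $f_r=F(r,z_r)$, where
\[
F(r,w)=\sigma(r,y_r+w)-\sigma(r,y_r)
=\int_0^1\nabla\sigma(r,y_r+\lambda w)\,w\,d\lambda .
\]
The map $F$ is $L$-Lipschitz in $w$ and vanishes at $w=0$. Moreover,
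\[
|F(r,w)-F(r',w)|\lesssim|w|\,|r-r'|^\gamma .
\]
For $|w|\le1$ this follows from the integral form and (H3). For $|w|>1$ it
follows from the difference form, which bounds the left side by
$2L(|r-r'|+|y_r-y_{r'}|)$. This proves \eqref{eq:fourpoint}.

For $\tau\in(0,1]$, define
\[
\|z\|_\tau=\sup_{0<t-u\le\tau}2^{-t/\tau}\frac{|z_t-z_u|}{(t-u)^\gamma},
\quad\text{so that}\quad
\|z\|_\tau\le[z]_\gamma\le\Big(1+\frac T\tau\Big)2^{T/\tau}\|z\|_\tau .
\]
Fix $u,t$ with $0<t-u\le\tau$, and put $\mu=2^{t/\tau}\|z\|_\tau$. Then
$[z]_{\gamma;[u,t]}\le\mu$. Going back from any $r\le t$ to $z_0=0$ in steps of
length $\tau$, the last possibly shorter, we find
$|z_r|\le\tau^\gamma\mu(1+\frac12+\frac14+\cdots)=2\tau^\gamma\mu$. Hence
\eqref{eq:fourpoint} gives
\[
\sup_{[0,t]}\big(|a|+|f|\big)\lesssim\tau^\gamma\mu,\qquad
[f]_{\gamma;[u,t]}\lesssim\mu .
\]
By \eqref{eq:young}, the increment of $\Phi_\Delta x-\Phi_\Delta y$ over $[u,t]$
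satisfies
\[
\Big|\int_u^t a_{\eta(r)}\,dr+\int_u^t f_{\eta(r)}\,dg_r\Big|
\lesssim(t-u)^\beta\tau^\gamma\mu\le\tau^{1/2}(t-u)^\gamma\mu .
\]
We can therefore choose $\tau$, independently of $x$ and $\Delta$, so that
\begin{equation}\label{eq:contraction}
\|\Phi_\Delta x-\Phi_\Delta y\|_\tau\le\tfrac12\|x-y\|_\tau .
\end{equation}
Up to this point $x$ could be any element of $\cC^\gamma$. If $x=\Phi_\Delta x$,
then $z=(\Phi_\Delta x-\Phi_\Delta y)+(\Phi_\Delta y-y)$, and
\eqref{eq:contraction} yields $\|z\|_\tau\le2\|\Phi_\Delta y-y\|_\tau$. The
comparison of the two norms completes the proof.
\end{proof}

Take $\gamma=\beta$ and $y\equiv x_0$. Then $[\Phi_\Delta y-y]_\beta\lesssim1$
by \eqref{eq:young}. Thus every solution and every Euler path $x\in\cC^\beta$
satisfies
\begin{equation}\label{eq:apriori}
[x]_\beta\lesssim1,
\end{equation}
with a constant that depends on a bound for $[g]_\beta$ and not on $\Delta$.

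We turn to the noise. Almost surely, $W$ is locally H\"older of every order
below $\frac12$, and $|W_r|=O(|r|^{1/2+\epsilon})$ as $|r|\to\infty$ for every
$\epsilon>0$ \cite[Sections 2.2 and 2.9]{KS}. From now on we work on this event.
On it,
\[
A_\epsilon=\sup_{u\in[0,T],\ r\in\R\setminus\{u\}}
\frac{|W_r-W_u|}{|r-u|^{1/2-\epsilon}+|r-u|^{1/2+\epsilon}}<\infty
\qquad\text{for all }\epsilon\in(0,\tfrac12).
\]
The first kernel in \eqref{eq:MvN} is locally absolutely continuous in $r$ and
vanishes for $r\ge t$. As $r\to-\infty$ it is $O(|r|^{h-3/2})$, and its
derivative is $O(|r|^{h-5/2})$. So the second integral in \eqref{eq:MvN}
converges absolutely for all $(h,t)$. Integration by parts leaves no boundary
term, and shows that the two lines agree almost surely for each $(h,t)$.

\begin{lemma}\label{lem:noise}
Let $0<2\epsilon<\min(\underline H-\frac12,1-\overline H)$. Simultaneously for
all $h\le h'$ in $J$,
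\[
[B^h]_{h-2\epsilon}\lesssim A_\epsilon,\qquad
[B^{h'}-B^h]_{h-2\epsilon}\lesssim A_\epsilon\,(h'-h),
\]
with deterministic constants depending on $J$ and $\epsilon$.
\end{lemma}

\begin{proof}
Let $0\le u<t\le T$ and $v=t-u$. For $\xi>-1$ put
\[
k_h(\xi)=c_h(h-\tfrac12)\big((1+\xi)^{h-3/2}-\xi_+^{h-3/2}\big).
\]
This kernel has integral zero, since $(1+\xi)^{h-1/2}-\xi^{h-1/2}\to0$ as
$\xi\to\infty$. The substitution $r=u-v\xi$ in \eqref{eq:MvN} therefore gives
\begin{equation}\label{eq:scaling}
B^h_t-B^h_u=v^{h-1/2}\int_{-1}^\infty k_h(\xi)\,(W_{u-v\xi}-W_u)\,d\xi .
\end{equation}
The Brownian factor does not depend on $h$, and
\[
|W_{u-v\xi}-W_u|\lesssim A_\epsilon\,v^{1/2-\epsilon}(2+\xi)^{1/2+\epsilon}.
\]
Differentiating a power in $h$ adds one logarithm. Hence
$\sup_{h\in J}(|k_h|+|\partial_hk_h|)$ is
$O(|\xi-\xi_0|^{\underline H-3/2-\epsilon})$ near $\xi_0\in\{-1,0\}$ and is
locally bounded elsewhere. By the mean value theorem in $\xi$, it is
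$O(\xi^{\overline H-5/2+\epsilon})$ at infinity. Our choice of $\epsilon$ makes
it integrable against $(2+\xi)^{1/2+\epsilon}$. We may thus differentiate
\eqref{eq:scaling} under the integral sign, and
\[
|B^h_t-B^h_u|+|\partial_h(B^h_t-B^h_u)|
\lesssim A_\epsilon\,v^{h-\epsilon}(1+|\log v|)
\lesssim A_\epsilon\,v^{h-2\epsilon},\qquad h\in J.
\]
This contains the first bound. Integrating over $[h,h']$ gives the second.
\end{proof}

For the rest of the proof, fix $\epsilon$ as in Lemma \ref{lem:noise}. It will
be taken small in terms of $J$ and the exponents in Theorem \ref{thm:main}.
Constants may now depend on these quantities and on an integer upper bound for
$A_\epsilon$, which is their only dependence on $\omega$. By Lemma
\ref{lem:noise}, \eqref{eq:apriori} and (H4),
\begin{equation}\label{eq:paths}
[B^h]_{h-2\epsilon}+[X^h]_{h-2\epsilon}+[X^{n,h}]_{h-2\epsilon}
+[X^{n,h,\Delta t}]_{h-2\epsilon}\lesssim1
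\end{equation}
uniformly in $h\in J$, $n$ and $\Delta t\le1$. In particular, all solutions and
Euler paths stay in one cube $Q=[-N,N]^d$.

\subsection{Time-approximation error}\label{sec:time}

\begin{proposition}\label{prop:time}
The bounds \eqref{eq:time} and \eqref{eq:time-prob} hold.
\end{proposition}

\begin{proof}
Take $4\epsilon\le\epsilon_0$ and $\gamma=\beta=\HeM-2\epsilon$. Let
$\Phi_\Delta$ be the Picard map of $(b_n,\sigma_n,B^{\HeM})$. If
$[y]_\beta\lesssim1$, then $[\sigma_n(\cdot,y)]_\beta\lesssim1$ and
\[
|b_n(\eta(r),y_{\eta(r)})-b_n(r,y_r)|\lesssim\Delta^\theta+\Delta^\beta .
\]
Since $\Delta^\beta\le\Delta^{2\beta-1}$, estimate \eqref{eq:riemann} gives
\begin{equation}\label{eq:consistency}
[\Phi_\Delta y-\Phi_0y]_\beta\lesssim\Delta^{2\beta-1}+\Delta^\theta .
\end{equation}
Apply Lemma \ref{lem:stability} with $\Delta=\Delta t$, $x=X^{n,\HeM,\Delta t}$
and $y=X^{n,\HeM}=\Phi_0y$. Together with \eqref{eq:embedding}, this proves
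\eqref{eq:time}.

For \eqref{eq:time-prob}, choose $J$ with $\P(\HeM\in J)>1-p/2$. Then choose
$\epsilon$ as above with $\epsilon_0/2$ in place of $\epsilon_0$, and an integer
$R$ with $\P(A_\epsilon\le R)>1-p/2$. On
$\Omega_0=\{\HeM\in J,\ A_\epsilon\le R\}$, the bound just proved and
$\theta\ge2\HeM-1$ give $\Etime\le C\Delta t^{2\HeM-1-\epsilon_0/2}$ with a
deterministic $C$. It remains to take $\Delta_0\le1$ with
$C\Delta_0^{\epsilon_0/2}\le1$.
\end{proof}

\begin{remark}
Well-posedness is known \cite{NR}, but it also follows from these estimates, for
any coefficients satisfying (H2)--(H3) and any $\beta$-H\"older driver with
$\beta>\frac12$. Uniqueness is Lemma \ref{lem:stability} with $y$ a second
solution. For existence, the Euler paths $x^\Delta$ are bounded by
\eqref{eq:apriori}, so Lemma \ref{lem:stability} and \eqref{eq:consistency} give
\[
[x^\Delta-x^{\Delta'}]_\beta\lesssim
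[\Phi_\Delta x^{\Delta'}-\Phi_{\Delta'}x^{\Delta'}]_\beta\to0
\qquad\text{as }\Delta,\Delta'\to0 .
\]
Let $x\in\cC^\beta$ be their limit. The map $\Phi_0$ is continuous by
\eqref{eq:contraction}, and therefore
$\Phi_0x=\lim\Phi_0x^\Delta=\lim\Phi_\Delta x^\Delta=x$.
\end{remark}

\subsection{Fitting error}\label{sec:fit}

\begin{proposition}\label{prop:fit}
The bound \eqref{eq:fit} holds.
\end{proposition}

\begin{proof}
Take $\gamma=\beta=\underline H-2\epsilon$. Let $\Phi_0$ be the Picard map of
$(b,\sigma,B^{\HeM})$, and put $x=X^{\HeM}$ and $y=X^H$. Then
\[
\Phi_0y-y=\int_0^\cdot\sigma(r,y_r)\,d(B^{\HeM}-B^H)_r .
\]
By \eqref{eq:paths}, the integrand has bounded supremum and $\beta$-H\"older
seminorm. Lemma \ref{lem:stability}, \eqref{eq:young} and Lemma \ref{lem:noise}
give, in this order,
\[
[x-y]_\beta\lesssim[\Phi_0y-y]_\beta\lesssim[B^{\HeM}-B^H]_\beta
\lesssim|\HeM-H| .
\]
We conclude by \eqref{eq:embedding}.
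\end{proof}

\subsection{Coefficient approximation error}\label{sec:appr}

Write $\|\phi\|_V=\|\phi\|_{L^q(Q)}+\|\nabla\phi\|_{L^q(Q)}$. Morrey's
inequality \cite[Theorem 4.12]{AF} states that if $0<s<1-d/q$, then every
continuous $\phi\in W^{1,q}(Q)$ satisfies
\begin{equation}\label{eq:morrey}
\sup_Q|\phi|+\sup_{w\ne w'\in Q}\frac{|\phi(w)-\phi(w')|}{|w-w'|^s}
\le C(Q,q,s)\,\|\phi\|_V .
\end{equation}
The condition on $s$ is our assumption $q>d/(1-s)$.

\begin{proposition}\label{prop:appr}
If $\HeM>\max(1-\alpha,\tilde\delta)$, the bound \eqref{eq:appr} holds.
\end{proposition}

\begin{proof}
Since $S_n$ increases with $\cK$, we may assume $\cK=Q$. Fix $\gamma$ with
\[
\alpha<\gamma<\min\big(\tfrac12,\ s\tilde\delta,\ s_2,\ 1-\tfrac1\rho\big).
\]
Take $2\epsilon<\min(\gamma-\alpha,s\tilde\delta-\gamma)$ and
$\beta=\HeM-2\epsilon$. Then $\beta+\gamma-1>\gamma-\alpha-2\epsilon>0$ and
$s\beta>\gamma$. Let $\Phi_0$ be the Picard map of $(b_n,\sigma_n,B^{\HeM})$,
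and put $x=X^{n,\HeM}$ and $y=X^{\HeM}$. Then
\begin{equation}\label{eq:residual}
y-\Phi_0y=\int_0^\cdot\tilde b(r,y_r)\,dr
+\int_0^\cdot\tilde\sigma(r,y_r)\,dB^{\HeM}_r .
\end{equation}
By Lemma \ref{lem:stability}, \eqref{eq:paths} and \eqref{eq:embedding}, it
suffices to bound the $\gamma$-H\"older seminorm of each integral by a constant
times $S_n$.

For the first integral, \eqref{eq:morrey} and H\"older's inequality give
\[
\Big|\int_u^t\tilde b(r,y_r)\,dr\Big|
\lesssim\int_u^t\|\tilde b(r,\cdot)\|_V\,dr
\le S_n(t-u)^{1-1/\rho}\lesssim S_n(t-u)^\gamma .
\]
For the second, $\tilde\sigma$ and $\nabla\tilde\sigma$ are Lipschitz on
$[0,T]\times Q$, so their time increments are integrals of their time
derivatives. By the inequalities of Minkowski and H\"older,
\begin{align*}
\|\tilde\sigma(t,\cdot)-\tilde\sigma(u,\cdot)\|_V
&\le\int_u^t\big(\|\partial_t\tilde\sigma(r,\cdot)\|_{L^q(Q)}
+\|\partial_t\nabla\tilde\sigma(r,\cdot)\|_{L^q(Q)}\big)\,dr\\
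&\le S_n(t-u)^{1-1/q_2}.
\end{align*}
The average of $\|\tilde\sigma(u,\cdot)\|_V$ over $u\in[0,T]$ is at most
$T^{-1/q_2}S_n$. It follows that
$\sup_u\|\tilde\sigma(u,\cdot)\|_V\lesssim S_n$. Applying \eqref{eq:morrey} to
$\tilde\sigma(u,\cdot)$ and to $\tilde\sigma(t,\cdot)-\tilde\sigma(u,\cdot)$, we
obtain $|\tilde\sigma(u,y_u)|\lesssim S_n$ and
\[
|\tilde\sigma(t,y_t)-\tilde\sigma(u,y_u)|
\lesssim S_n\big((t-u)^{1-1/q_2}+|y_t-y_u|^s\big)\lesssim S_n(t-u)^\gamma .
\]
The last step uses $1-1/q_2>s_2>\gamma$ and $s\beta>\gamma$. By
\eqref{eq:young}, the second integral in \eqref{eq:residual} has
$\beta$-H\"older seminorm, and hence $\gamma$-H\"older seminorm, at most a
constant times $S_n$. This proves the proposition and completes the proof of
Theorem \ref{thm:main}.
\end{proof}

\end{document}
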